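\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\HK}{\mathbb{H}(\K)}
\newcommand{\T}{^{\intercal}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\newcommand{\MM}{\mathrm{MM}_\omega}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Trace}{Trace}
\DeclareMathOperator{\Rank}{Rank}
\newenvironment{smatrix}{\left(\begin{smallmatrix}}{\end{smallmatrix}\right)}

\title{The exact number of block products needed to multiply\\
a quaternion matrix by its adjoint or its transpose}
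\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M$ be a quaternion matrix over a field of characteristic not~$2$.
Dumas, Pernet and Sedoglavic compute $MM^H$ with~$6$, and $MM\T$ with~$7$,
products of linear combinations of the four coordinate matrices of~$M$. They
ask whether fewer suffice. We settle both questions for non-commutative
algorithms that act on these four matrices with scalar coefficients and free
transpositions. The minimum for $MM^H$ is~$4$. The minimum for $MM\T$ is~$5$
if $-1$ is a sum of two squares in the field, and~$6$ otherwise. For both
problems we find all the possible combinations of general products and of
products of the form $XX\T$. Over formally real fields, the answers are
unchanged if right multiplications by constant matrices are free. Finally, in
the scalar model, we show that quaternion algebras are the only
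non-commutative division algebras with an involution for which the number of
products can equal the dimension.
\end{abstract}

\tableofcontents

\section{Introduction}

Two real quaternions can be multiplied with $8$ real multiplications, and not
with fewer~\cite{HL,dG75}. The formulas are bilinear, so they reduce a product
of quaternion matrices to $8$ products of real matrices of the same size. Any
matrix multiplication routine can then perform these, whether classical or
sub-cubic~\cite{St69}.

This paper concerns the same question when the second factor is the conjugate
transpose $M^H$, or the transpose $M\T$, of the first factor
\[
M=A+B\qi+C\qj+D\qk .
\]
Here $A,B,C,D$ are matrices over a field $\K$ of characteristic not~$2$. Two
savings become available: each product $XY\T$ also provides its transpose
$YX\T$, and a \emph{square} $XX\T$ can be cheaper than a general product.

Dumas, Pernet and Sedoglavic~\cite[\S~6.2]{DPS} compute $MM\T$ with $7$
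general products, and $MM^H$ with $5$ general products and one square. Their
two open questions ask whether the first count can be lowered, and whether the
second can be lowered or reached with more squares. To our knowledge neither
count has been improved since.

We call $(g,s)$-\emph{scheme} an algorithm with $g$ general products and $s$
squares. It has \emph{scalar coefficients} if the factors are linear
combinations of $A,B,C,D$, which is the setting of the two questions. It has
\emph{matrix coefficients} if $A,B,C,D$ may also be multiplied on the right by
constant matrices, as in the five-product recursion of~\cite{DPS20,DPS}. See
Definition~\ref{def:scheme}. Our results are the following.

\begin{enumerate}
\item The product $MM^H$ has a $(4,0)$-scheme over every $\K$, and a
$(3,1)$-scheme when $-1$ is a sum of two squares. No other pair is minimal,
with scalar or with matrix coefficients (Theorem~\ref{thm:H}).
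\item The product $MM\T$ has a $(4,2)$-scheme and a $(3,4)$-scheme over every
$\K$, and a $(5,0)$-scheme when $-1$ is a sum of two squares. No other pair is
minimal with scalar coefficients, nor with matrix coefficients when $\K$ is
formally real (Theorem~\ref{thm:T}).
\item For a division algebra of dimension $d$ with an involution, a scheme
with scalar coefficients has at least $d$ products. Among the non-commutative
ones, exactly the quaternion algebras over $\K$ reach this bound for some
involution (Theorem~\ref{thm:div}).
\end{enumerate}

Here a pair is minimal if it does not arise from another feasible pair by
adding products or by counting squares as general products.
Table~\ref{tab:main} lists the minimal pairs.

\begin{table}[htbp]\centering
\begin{tabular}{lccc}
\toprule
Problem & \cite{DPS} & $-1$ is not a sum & $-1$ is a sum\\
 & & of two squares & of two squares\\
\midrule
$MM^H$ & $(5,1)$ & $(4,0)$ & $(3,1)$\\
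$MM\T$ & $(7,0)$ & $(4,2),\ (3,4)$ & $(5,0),\ (4,2),\ (3,4)$\\
\bottomrule
\end{tabular}
\caption{Previous counts and all the minimal pairs $(g,s)$, with scalar
coefficients. The middle case includes $\QQ$ and $\RR$. The last one includes
$\CC$ and all fields of odd characteristic.}\label{tab:main}
\end{table}

The closest earlier lower bounds are those for bilinear algorithms. A
$(g,s)$-scheme for $MM^H$ with scalar coefficients multiplies two quaternions
with $2g+s$ multiplications. Thus $2g+s\geq 8$ if the quaternions form a
division algebra~\cite{HL,dG75,Ly}, and $2g+s\geq7$ otherwise~\cite{Wi}. A
scheme for $MM\T$ likewise yields both $xy$ and $yx$, so that $2g+s\geq 10$
over~$\RR$ by a theorem of de~Groote~\cite{dG75}. These inequalities leave
open, for instance, the real pairs $(3,2)$ for $MM^H$ and $(5,0)$ for $MM\T$.
We exclude both.

Recent work on the product of a real matrix by its
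transpose~\cite{RZL,KGP,YJ} improves the recursions that cut the matrix into
smaller blocks. Such algorithms can perform our squares. Yang and
Jang~\cite{YJ} also bound the number of general products in these recursions
by passing to skew-symmetric parts. We use that device together with its
symmetric counterpart, and Proposition~\ref{prop:width} is an application of
their inertia argument.

Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:H}
and~\ref{sec:T} give the algorithms, and Section~\ref{sec:min} the matching
lower bounds. Section~\ref{sec:div} treats other division algebras, and
Section~\ref{sec:cost} compares arithmetic costs.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\K$ is a field of characteristic not~$2$, and $\HK$ is the algebra
with basis $1,\qi,\qj,\qk$, where $\qi^2=\qj^2=-1$ and $\qk=\qi\qj=-\qj\qi$.
We say that $\HK$ is \emph{split} if $p^2+q^2=-1$ for some $p,q\in\K$.
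Equivalently, $x_1^2+x_2^2+x_3^2$ has a nontrivial zero. The field $\K$ is
\emph{formally real} if no nontrivial sum of squares vanishes.

Let $A,B,C,D\in\K^{m\times n}$, with $m\geq2$ and $n\geq 1$, and let
$Z=(A\ B\ C\ D)\in\K^{m\times4n}$.

\begin{definition}\label{def:scheme}
A \emph{product} is an expression $(ZU)(ZV)\T$ with constant matrices
$U,V\in\K^{4n\times n}$. It is a \emph{square} if $U=V$. A
\emph{$(g,s)$-scheme with matrix coefficients} consists of $g$ arbitrary
products, called general, and $s$ squares. Each of the four coordinate
matrices of the result must be, identically in $Z$, a $\K$-linear combination
of these $g+s$ matrices and of their transposes.

The scheme has \emph{scalar coefficients} if every $U$ and $V$ is of the form
$u\otimes I_n$ with $u\in\K^4$.
\end{definition}

A $(g,s)$-scheme gives a $(g',s')$-scheme whenever $g'\geq g$ and
$g'+s'\geq g+s$.

The next lemma is the usual homogenization argument. It shows that nested or
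inhomogeneous multiplications bring nothing.

\begin{lemma}\label{lem:slp}
Consider a straight-line program in the free algebra on $A,B,C,D$ and their
transposes. Suppose that it computes the coordinates of $MM^H$, or of $MM\T$,
using constants in $\K$, linear combinations, transpositions, $g$
multiplications and $s$ operations $f\mapsto ff\T$. Then the same problem has
a $(g,s)$-scheme with scalar coefficients.
\end{lemma}
\begin{proof}
Let $f_0$ be the constant term of $f$, let $\ell(f)$ be its component on the
words $A,B,C,D$, and let $\pi(f)$ be its component on the words $XY\T$ with
$X,Y\in\{A,B,C,D\}$. Then $\pi(f\T)=\pi(f)\T$ and
\[
\pi(fh\T)=h_0\,\pi(f)+f_0\,\pi(h)\T+\ell(f)\ell(h)\T .
\]
Write each multiplication of the program as $fh\T$. By induction, the image
under $\pi$ of every computed element is a linear combination of the products
$\ell(f)\ell(h)\T$ and of their transposes. The outputs are fixed by~$\pi$.
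\end{proof}

For a square matrix $P$, let $P^{\pm}=(P\pm P\T)/2$. For linear combinations
$X,Y$ of $A,B,C,D$, we write, with the corresponding lower-case letters,
\[
xy=(XY\T)^+,\qquad x\wedge y=(XY\T)^- .
\]
Both operations are bilinear. The first is symmetric and the second is
alternating, so identities between them can be checked as for commutative
polynomials and for exterior forms. The coordinates $H_0,\dots,H_3$ of $MM^H$
and $S_0,\dots,S_3$ of $MM\T$ are
\begin{equation}\label{eq:targets}
\begin{aligned}
H_0&=a^2+b^2+c^2+d^2, &\qquad S_0&=a^2-b^2-c^2-d^2,\\
H_1&=2(b\wedge a+d\wedge c), & S_1&=2(ab+c\wedge d),\\
H_2&=2(c\wedge a+b\wedge d), & S_2&=2(ac+d\wedge b),\\
H_3&=2(d\wedge a+c\wedge b), & S_3&=2(ad+b\wedge c).
\end{aligned}
\end{equation}

An expression $Z\Gamma Z\T$ determines its \emph{coefficient matrix}
$\Gamma\in\K^{4n\times4n}$, because its entry $(1,2)$ is the bilinear form
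$\Gamma$ evaluated on the first two rows of~$Z$. A scheme is therefore a set
of linear relations between coefficient matrices. In particular, schemes with
scalar coefficients do not depend on $m$ and $n$: they are the schemes for
$n=1$.

Let $\mathcal T^+$ and $\mathcal T^-$ be the spans of the symmetric and of the
skew-symmetric parts of the coefficient matrices of the four outputs.
By~\eqref{eq:targets}, $\dim\mathcal T^-=3$ for both problems.

\begin{lemma}\label{lem:parts}
Let $\Gamma_t=U_tV_t\T$ be the coefficient matrices of the products of a
$(g,s)$-scheme with matrix coefficients, the general products coming first.
\begin{enumerate}
\item The span of all the $\Gamma_t^+$ contains $\mathcal T^+$, and the span
of $\Gamma_1^-,\dots,\Gamma_g^-$ contains $\mathcal T^-$. Hence $g\geq3$. If
$g=3$, then $\Gamma_1^-,\Gamma_2^-,\Gamma_3^-$ is a basis of $\mathcal T^-$.
\item We have $\Rank\Gamma_t^-\leq2n$. In case of equality, the columns of
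$U_t$ and $V_t$ lie in the column space of $\Gamma_t^-$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, take the symmetric and the skew-symmetric parts of the
relations giving the outputs, and note that squares are symmetric. For the
second, the column space of $U_tV_t\T-V_tU_t\T$ lies in the span of the $2n$
columns of $U_t$ and $V_t$.
\end{proof}

\section{The product by the adjoint with four multiplications}\label{sec:H}

\subsection{The 4M method}

Algorithm~\ref{alg:4M} multiplies each coordinate of $M$ by the same coordinate
of $N=M(1+\qi+\qj+\qk)$. A Hadamard transform, a familiar ingredient of the
$8$-multiplication formulas, then separates the four outputs. The algorithm
uses $16$ additions, besides the four final symmetrizations, of which only one
triangle has to be computed.

\begin{algorithm}[H]
\caption{A $(4,0)$-scheme for $MM^H$}\label{alg:4M}
\begin{algorithmic}
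\Require $A,B,C,D\in\K^{m\times n}$.
\Ensure $MM^H$.
\State $N_0\gets(A-B)-(C+D)$;\quad $N_1\gets(A+B)+(C-D)$
\State $N_2\gets(A-B)+(C+D)$;\quad $N_3\gets(A+B)-(C-D)$
\State $P_0\gets AN_0\T$;\quad $P_1\gets BN_1\T$;\quad
       $P_2\gets CN_2\T$;\quad $P_3\gets DN_3\T$
\State $R_0\gets(P_0+P_1)+(P_2+P_3)$;\quad $R_1\gets(P_0+P_1)-(P_2+P_3)$
\State $R_2\gets(P_0-P_1)+(P_2-P_3)$;\quad $R_3\gets(P_0-P_1)-(P_2-P_3)$
\State \Return $R_0^++R_1^-\qi+R_2^-\qj+R_3^-\qk$.
\end{algorithmic}
\end{algorithm}

For Section~\ref{sec:div}, we prove correctness in an arbitrary quaternion
algebra. Such an algebra has a basis $e_0=1$, $e_1$, $e_2$,
$e_3=e_1e_2=-e_2e_1$, with $e_1^2,e_2^2\in\K^\times$. Its conjugation negates
$e_1,e_2,e_3$.

\begin{theorem}\label{thm:4M}
Algorithm~\ref{alg:4M} is correct. More generally, over any quaternion algebra
over $\K$, the product $MM^H$ has a $(4,0)$-scheme with scalar coefficients.
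\end{theorem}
\begin{proof}
Subscripts denote coordinates in the basis $(e_t)$, and $\Real x=x_0$. Let
$\nu_t=e_t\overline{e_t}\in\K^\times$, so that
$\Real(x\overline y)=\sum_t\nu_tx_ty_t$. Define signs $\chi_r(t)$ by
$e_re_te_r^{-1}=\chi_r(t)e_t$. Let $w=e_0+e_1+e_2+e_3$, and set
\[
N=Mw,\qquad P_t=M_tN_t\T,\qquad R_r=\sum_{t=0}^3\chi_r(t)\,\nu_t\,P_t .
\]
For $\HK$ all the $\nu_t$ equal $1$, and these are the matrices of
Algorithm~\ref{alg:4M}. We claim that $R_0^+=H_0$ and that $R_r^-=\nu_rH_r$
for $r=1,2,3$.

All these matrices are sums over the columns of $M$, so we may assume $n=1$.
Fix two rows, with entries $x$ and $y$. The corresponding entry of $R_r$ is
\[
\beta_r(x,y)=\sum_t\chi_r(t)\,\nu_t\,x_t\,(yw)_t
=\Real\bigl(e_r\,x\,e_r^{-1}\,\overline w\,\overline y\bigr),
\]
and that of $R_r\T$ is
\[
\beta_r(y,x)=\sum_t\chi_r(t)\,\nu_t\,(xw)_t\,y_t
=\Real\bigl(e_r\,x\,w\,e_r^{-1}\,\overline y\bigr).
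\]
Since $w+\overline w=2$, we get
$\beta_0(x,y)+\beta_0(y,x)=2\Real(x\overline y)$.

For $r\geq1$, the element $z=e_r^{-1}\overline w$ has real part $-1$ and
conjugate $-we_r^{-1}$. Hence
$e_r^{-1}\overline w-we_r^{-1}=z+\overline z=-2$. As $e_r^2=-\nu_r$, this gives
\[
\beta_r(x,y)-\beta_r(y,x)=-2\Real(e_r\,x\overline y)=2\nu_r\,(x\overline y)_r .
\qedhere
\]
\end{proof}

\subsection{Split quaternions}

When $p^2+q^2=-1$, the assignments
$\qi\mapsto\begin{smatrix}0&1\\-1&0\end{smatrix}$ and
$\qj\mapsto\begin{smatrix}p&q\\q&-p\end{smatrix}$ define an isomorphism
$\rho:\HK\to\K^{2\times2}$. On quaternions with matrix coordinates it reads
\[
\rho(M)=\begin{pmatrix}A+pC+qD&B+qC-pD\\-B+qC-pD&A-pC-qD\end{pmatrix}.
\]
In this case one of the four multiplications can be a square.

\begin{algorithm}[H]
\caption{A $(3,1)$-scheme for $MM^H$ in the split case}\label{alg:31}
\begin{algorithmic}
\Require $A,B,C,D\in\K^{m\times n}$, and $p,q\in\K$ with $p^2+q^2=-1$.
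\Ensure $MM^H$.
\State $\begin{smatrix}X_1&X_2\\X_3&X_4\end{smatrix}\gets\rho(M)$
\State $P_1\gets(X_1-X_2)X_1\T$;\quad $P_2\gets X_4(X_4-X_3)\T$
\State $P_3\gets(X_2+X_4)(X_1+X_3)\T$;\quad $Q\gets(X_1+X_4)(X_1+X_4)\T$
\State $G\gets Q-P_1-P_2-P_3$
\State \Return $\rho^{-1}\begin{smatrix}G&P_1\T-P_1\\P_2-P_2\T&G\T\end{smatrix}$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:31}
Algorithm~\ref{alg:31} is correct.
\end{proposition}
\begin{proof}
We have $\rho(M^H)=\begin{smatrix}X_4\T&-X_2\T\\-X_3\T&X_1\T\end{smatrix}$, and
therefore
\[
\rho(MM^H)=\begin{pmatrix}
X_1X_4\T-X_2X_3\T& X_2X_1\T-X_1X_2\T\\
X_3X_4\T-X_4X_3\T& X_4X_1\T-X_3X_2\T\end{pmatrix}.
\]
The off-diagonal blocks are $P_1\T-P_1$ and $P_2-P_2\T$. Moreover,
\[
Q-P_1-P_2=X_1X_4\T+X_4X_1\T+X_2X_1\T+X_4X_3\T .
\]
Subtracting $P_3$ leaves $G=X_1X_4\T-X_2X_3\T$.
\end{proof}

\begin{remark}
The matrices $Q$, $P_t$ and $P_t\T$ give a $7$-multiplication formula for
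$2\times2$ matrices. By~\cite{dG78}, Algorithm~\ref{alg:31} is thus a form of
Strassen's algorithm, in which transposition pairs six of the products.
\end{remark}

\section{The product by the transpose with six or five
multiplications}\label{sec:T}

The algorithms of this section use both halves of the single product
\begin{equation}\label{eq:delta}
\Delta(X,Y):=(X-Y)(X+Y)\T=(x^2-y^2)+2\,x\wedge y .
\end{equation}
The skew-symmetric halves supply the exterior terms of~\eqref{eq:targets}.
The symmetric halves cancel the unwanted terms of other products.

\subsection{Any field of characteristic not two}

\begin{algorithm}[H]
\caption{A $(4,2)$-scheme for $MM\T$}\label{alg:42}
\begin{algorithmic}
\Require $A,B,C,D\in\K^{m\times n}$.
\Ensure $MM\T$.
\State $P_1\gets AD\T$;\quad $P_2\gets\Delta(B,C)$
\State $P_3\gets\Delta(D,B+2A)$;\quad $P_4\gets\Delta(D,C+2A)$
\State $Q_1\gets(A+B)(A+B)\T$;\quad $Q_2\gets(A-C)(A-C)\T$
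\State $W_1\gets(Q_1-Q_2-P_2^+)/2$;\quad $W_2\gets(P_4^+-P_3^+-P_2^+)/4$
\State $S_0\gets W_2-W_1-P_3^+-2Q_1-Q_2$
\State $S_1\gets W_1+W_2-P_4^--4P_1^-$
\State $S_2\gets W_1-W_2+P_3^-+4P_1^-$
\State $S_3\gets 2P_1^++P_2^-$
\State \Return $S_0+S_1\qi+S_2\qj+S_3\qk$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:42}
Algorithm~\ref{alg:42} is correct.
\end{proposition}
\begin{proof}
By~\eqref{eq:delta},
\begin{align*}
P_1^+&=ad,& P_1^-&=a\wedge d,\\
P_2^+&=b^2-c^2,& P_2^-&=2\,b\wedge c,\\
P_3^+&=d^2-b^2-4ab-4a^2,& P_3^-&=2\,d\wedge b-4\,a\wedge d,\\
P_4^+&=d^2-c^2-4ac-4a^2,& P_4^-&=2\,d\wedge c-4\,a\wedge d.
\end{align*}
Thus $W_1=ab+ac$ and $W_2=ab-ac$, which gives $S_1,S_2,S_3$. Finally,
$-P_3^+-2Q_1-Q_2=a^2-b^2-c^2-d^2+2ac$ and $W_2-W_1=-2ac$.
\end{proof}

One general product can be exchanged for two more squares. This pays off when
a square costs less than half of a general product.

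\begin{algorithm}[H]
\caption{A $(3,4)$-scheme for $MM\T$}\label{alg:34}
\begin{algorithmic}
\Require $A,B,C,D\in\K^{m\times n}$.
\Ensure $MM\T$.
\State $E\gets C+D$;\quad $F\gets C-D$
\State $P_1\gets\Delta(B,E)$;\quad $P_2\gets\Delta(B,F)$;\quad
       $P_3\gets\Delta(E,2F)$
\State $Q_1\gets(A+B)(A+B)\T$;\quad $Q_2\gets(A-B)(A-B)\T$
\State $Q_3\gets(A+E)(A+E)\T$;\quad $Q_4\gets(A+F)(A+F)\T$
\State $G\gets(Q_1+Q_2)/2$;\quad $W_1\gets Q_3-G+P_1^+$;\quad
       $W_2\gets Q_4-G+P_2^+$
\State $S_0\gets G+(3P_1^+-7P_2^+)/2+P_3^+$
\State $S_1\gets(Q_1-Q_2)/2-P_3^-/4$
\State $S_2\gets(W_1+W_2-P_1^-+P_2^-)/2$
\State $S_3\gets(W_1-W_2+P_1^-+P_2^-)/2$
\State \Return $S_0+S_1\qi+S_2\qj+S_3\qk$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:34}
Algorithm~\ref{alg:34} is correct.
\end{proposition}
\begin{proof}
We have $G=a^2+b^2$, $P_1^+=b^2-e^2$, $P_2^+=b^2-f^2$ and $P_3^+=e^2-4f^2$.
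The first output is thus $a^2-b^2-(e^2+f^2)/2$, and $e^2+f^2=2(c^2+d^2)$.

Next, $Q_1-Q_2=4ab$ and $P_3^-=4\,e\wedge f=-8\,c\wedge d$, which gives $S_1$.
Finally, $W_1=2ae$, $W_2=2af$, $P_1^-=2\,b\wedge e$ and $P_2^-=2\,b\wedge f$.
As $e+f=2c$ and $e-f=2d$, this gives $S_2$ and $S_3$.
\end{proof}

Both algorithms divide only by powers of $2$, so they are also valid in
characteristics $3$ and~$7$.

\subsection{Split quaternions}

\begin{algorithm}[H]
\caption{A $(5,0)$-scheme for $MM\T$ in the split case}\label{alg:50}
\begin{algorithmic}
\Require $A,B,C,D\in\K^{m\times n}$, and $p,q\in\K$ with $p^2+q^2=-1$.
\Ensure $MM\T$.
\State $\lambda\gets p+q$;\quad $\mu\gets p-q$;\quad
       $E\gets\lambda C+\mu D$;\quad $F\gets\lambda D-\mu C$
\State $P_1\gets AB\T$;\quad $P_2\gets A(E+F)\T$
\State $P_3\gets\Delta(A+E,B)$;\quad $P_4\gets\Delta(A+F,B)$;\quad
       $P_5\gets\Delta(E,F)$
\State $G\gets(P_3^+-P_4^+-P_5^+)/2$
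\State $W_1\gets P_3^-/2-P_1^-$;\quad $W_2\gets P_4^-/2-P_1^-$
\State $S_0\gets(P_3^++P_4^+)/2-P_2^+$
\State $S_1\gets2P_1^+-P_5^-/2$
\State $S_2\gets-pG-qP_2^+-\mu W_1-\lambda W_2$
\State $S_3\gets qG-pP_2^++\lambda W_1-\mu W_2$
\State \Return $S_0+S_1\qi+S_2\qj+S_3\qk$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:50}
Algorithm~\ref{alg:50} is correct.
\end{proposition}
\begin{proof}
Since $\lambda^2+\mu^2=-2$, we have $e^2+f^2=-2(c^2+d^2)$ and
$e\wedge f=-2\,c\wedge d$. The first output is $a^2-b^2+(e^2+f^2)/2$ and the
second is $2ab-e\wedge f$, so both are correct.

Further, $G=a(e-f)$, $P_2^+=a(e+f)$, $W_1=e\wedge b$ and $W_2=f\wedge b$. The
last two outputs then follow from
\begin{align*}
-2c&=\lambda e-\mu f=p(e-f)+q(e+f),\\
-2d&=\mu e+\lambda f=p(e+f)-q(e-f).\qedhere
\end{align*}
\end{proof}

\section{Minimality of the number of multiplications}\label{sec:min}

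\subsection{The adjoint}

Let $J_1,J_2,J_3\in\K^{4\times4}$ be the matrices of left multiplication by
$\qi,\qj,\qk$. They are skew-symmetric. By~\eqref{eq:targets}, the coefficient
matrix of $H_0$ is $I_{4n}$, and that of $H_r$ is $J_r\otimes I_n$ for
$r=1,2,3$. For $L=x_1J_1+x_2J_2+x_3J_3$ we have
\begin{equation}\label{eq:norm}
L\T L=(x_1^2+x_2^2+x_3^2)\,I_4 .
\end{equation}

\begin{theorem}\label{thm:H}
Let $\K$ have characteristic not $2$, and let $m\geq2$, $n\geq1$. A
$(g,s)$-scheme for $MM^H$ exists if and only if
\begin{itemize}
\item $g\geq4$, or
\item $g=3$, $s\geq1$ and $\HK$ is split.
\end{itemize}
This holds both for scalar and for matrix coefficients.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:4M} and Proposition~\ref{prop:31} give the schemes.
Conversely, take a scheme with matrix coefficients and $g\leq3$. By
Lemma~\ref{lem:parts}, $g=3$ and $\Gamma_t^-=L_t\otimes I_n$ for $t=1,2,3$,
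where $L_t$ is a nonzero combination of $J_1,J_2,J_3$ of rank at most~$2$.
Since $L_t$ is singular, \eqref{eq:norm} forces $L_t\T L_t=0$. This provides a
nontrivial zero of $x_1^2+x_2^2+x_3^2$, so $\HK$ is split.

It remains to show that $s\geq1$. Being skew-symmetric and nonzero, $L_t$ has
rank exactly~$2$. By Lemma~\ref{lem:parts}, the columns of $U_t$ and $V_t$ lie
in the column space of $L_t\otimes I_n$. Let
$\Omega=I_4\otimes\operatorname{diag}(1,0,\dots,0)$. From $L_t\T L_t=0$ we get
$(L_t\otimes I_n)\T\,\Omega\,(L_t\otimes I_n)=0$, hence $V_t\T\Omega U_t=0$.
Therefore
\[
\Trace(\Omega\Gamma_t^+)=\Trace(V_t\T\Omega U_t)=0\qquad(t=1,2,3).
\]
But $\Trace(\Omega I_{4n})=4\neq0$. Thus $I_{4n}\in\mathcal T^+$ is not in the
span of $\Gamma_1^+,\Gamma_2^+,\Gamma_3^+$, and a square is needed.
\end{proof}

\subsection{The transpose}

Here $\mathcal T^+$ is spanned by the coefficient matrices of
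$a^2-b^2-c^2-d^2$, $ab$, $ac$, $ad$, and $\mathcal T^-$ by those of
$c\wedge d$, $d\wedge b$, $b\wedge c$.

\begin{lemma}\label{lem:g3}
A $(3,s)$-scheme for $MM\T$ with matrix coefficients has $s\geq4$.
\end{lemma}
\begin{proof}
A nonzero skew-symmetric $3\times3$ matrix has rank $2$. Every nonzero element
of $\mathcal T^-$ thus has rank $2n$, and its first $n$ rows vanish. By
Lemma~\ref{lem:parts}, the first $n$ rows of $U_t$ and $V_t$ vanish for
$t\leq3$, and so do those of $\Gamma_t^+$.

The linear map that extracts the first $n$ rows of a matrix is injective on
the $4$-dimensional space $\mathcal T^+$. As it annihilates
$\Gamma_1^+,\Gamma_2^+,\Gamma_3^+$, the images of the $s$ squares span a space
of dimension at least~$4$.
\end{proof}

The next lemma uses the classical substitution method.

\begin{lemma}\label{lem:five}
A $(g,s)$-scheme for $MM\T$ with matrix coefficients has $g+s\geq5$. If
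$g+s=5$, then the sum of $3n$ squares has a nontrivial zero over~$\K$.
\end{lemma}
\begin{proof}
View the $\Gamma_t^+$ as quadratic forms on $\K^{4n}$, and let $\mathcal S$ be
their span. Restrict these forms to $\K^{3n}$ by setting the first $n$
coordinates, those of $A$, to zero. Let $\mathcal L$ be the image of
$\mathcal S$. The three independent forms $ab,ac,ad\in\mathcal S$ restrict to
zero, so
\begin{equation}\label{eq:dim}
\dim\mathcal L\leq\dim\mathcal S-3\leq g+s-3 .
\end{equation}
The sum of $3n$ squares is the restriction of $-S_0$, so it lies in
$\mathcal L$. It is therefore a linear combination of at most $g+s-3$ of the
restricted forms
\[
z\mapsto(zU_t')(zV_t')\T,
\]
where $U_t',V_t'\in\K^{3n\times n}$ consist of the last $3n$ rows of $U_t,V_t$.

Each of these forms has rank at most $2n<3n$, so at least two are needed, and
$g+s\geq5$. If two suffice, with indices $t$ and $t'$, then the sum of squares
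vanishes on the subspace $zU_t'=zU_{t'}'=0$. This subspace has dimension at
least~$n$.
\end{proof}

\begin{lemma}\label{lem:nosquare}
A $(g,s)$-scheme for $MM\T$ with scalar coefficients and $g+s=5$ has $s=0$.
\end{lemma}
\begin{proof}
Take $n=1$ and keep the notation of the previous proof. That proof gives
$\dim\mathcal L\geq2$, so both inequalities in~\eqref{eq:dim} are equalities.
Hence $\dim\mathcal L=2$, the five forms $\Gamma_t^+$ are independent, and the
kernel of the restriction $\mathcal S\to\mathcal L$ is spanned by $ab,ac,ad$.

Let $x_t,y_t$ be the two factors of the $t$-th product after the substitution
$a=0$. They are linear forms in $b,c,d$. By Lemma~\ref{lem:parts}, the
$x_t\wedge y_t$ span the space generated by $c\wedge d$, $d\wedge b$,
$b\wedge c$. Three of them are thus independent. The corresponding forms
$x_ty_t\in\mathcal L$ have rank~$2$. They are pairwise non-proportional, since
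their factors span three distinct planes.

The determinant is a binary cubic form on $\mathcal L$. It is not zero, because
$b^2+c^2+d^2\in\mathcal L$. It therefore vanishes on at most three lines of
$\mathcal L$, and we have just found three. Consequently $\mathcal L$ contains
no form of rank~$1$.

Suppose that one of the products is a square $u^2$. Its restriction lies in
$\mathcal L$ and has rank at most $1$, so it is zero. Thus $u^2$ is a multiple
of $a^2$ and lies in the span of $ab,ac,ad$. This forces $u^2=0$, against the
independence of the five forms.
\end{proof}

\begin{theorem}\label{thm:T}
Let $\K$ have characteristic not $2$, and let $m\geq2$, $n\geq1$. A
$(g,s)$-scheme for $MM\T$ with scalar coefficients exists if and only if
\begin{itemize}
\item $g=3$ and $s\geq4$, or
\item $g\geq4$ and $g+s\geq6$, or
\item $(g,s)=(5,0)$ and $\HK$ is split.
\end{itemize}
If $\K$ is formally real, the same holds for matrix coefficients.
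\end{theorem}
\begin{proof}
Propositions~\ref{prop:42}, \ref{prop:34} and~\ref{prop:50} give the schemes.
Conversely, $g\geq3$ by Lemma~\ref{lem:parts}, and Lemma~\ref{lem:g3} settles
the case $g=3$. By Lemma~\ref{lem:five}, only $g+s=5$ is left.

With scalar coefficients we may take $n=1$. Lemma~\ref{lem:five} then shows
that $\HK$ is split, and Lemma~\ref{lem:nosquare} that $s=0$. Over a formally
real field, Lemma~\ref{lem:five} excludes $g+s=5$ for every~$n$.
\end{proof}

\subsection{Larger models for the adjoint over formally real fields}

The 4M method remains optimal under two further relaxations. In the first,
arbitrary linear maps may act on the individual entries, before, between and
after the products.

\begin{proposition}\label{prop:linear}
Let $\K$ be formally real. Suppose that a straight-line program computes $MM^H$
from the $4mn$ entries of $Z$, using $\K$-linear combinations without constant
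terms and $k$ multiplications of an $m\times n$ matrix by an $n\times m$
matrix. Then $k\geq4$.
\end{proposition}
\begin{proof}
Let $\ell_t(Z)$ be the left operand of the $t$-th multiplication when all the
earlier products are replaced by zero. It is linear in~$Z$. If $k\leq3$, some
$Z\neq0$ satisfies the $kmn$ equations $\ell_t(Z)=0$. By induction, all the
products vanish on the inputs $\lambda Z$, so the output is linear in
$\lambda$. But $\Trace H_0=\lambda^2\Trace(ZZ\T)$ on these inputs, and
$\Trace(ZZ\T)\neq0$.
\end{proof}

In the second, squares are free and the general products may have any inner
dimensions. The proof restates, for our problem, the inertia argument that
Yang and Jang apply to a simple ideal of $\mathfrak{so}(4)$
in~\cite[\S~6]{YJ}. Algorithm~\ref{alg:4M} shows that the resulting bound is
attained.

\begin{proposition}\label{prop:width}
Let $\K$ be formally real. In Definition~\ref{def:scheme}, allow
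$U_t,V_t\in\K^{4n\times n_t}$ with arbitrary $n_t$. Then the general products
of any scheme for $MM^H$ satisfy $n_1+\dots+n_g\geq4n$.
\end{proposition}
\begin{proof}
Splitting the products by columns, we may assume that every $n_t$ is $1$, so
that $U_t$ and $V_t$ are vectors. We must prove $g\geq4n$. Write $J_r$ for
$J_r\otimes I_n$. There are vectors $c_t\in\K^3$ such that
$J_r=\sum_{t\leq g}c_{tr}(U_tV_t\T-V_tU_t\T)$ for $r=1,2,3$. For
$X=(x_1\ x_2\ x_3)\in\K^{4n\times3}$, it follows that
\[
\Phi(X):=x_2\T J_1x_3+x_3\T J_2x_1+x_1\T J_3x_2
=\sum_{t\leq g}\det(c_t,\,X\T U_t,\,X\T V_t).
\]
If $c_t\neq0$, the $t$-th term vanishes under the two linear conditions
$X\T U_t\in\K c_t$. So $\Phi$ vanishes on a subspace of codimension at
most~$2g$.

With $y_r=J_rx_r$, the quaternion relations give
$\Phi=-(y_2\T y_3+y_3\T y_1+y_1\T y_2)$. On the subspace $y_1+y_2+y_3=0$, which
has dimension $8n$, this equals $\frac12\sum_ry_r\T y_r$ and has no nontrivial
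zero. The two subspaces meet only in $0$, so $2g\geq8n$.
\end{proof}

\section{The case of other division algebras}\label{sec:div}

The 2M method of~\cite[\S~6.1]{DPS} and the 4M method both use as many products
as the dimension of the algebra. We now examine how far this pattern extends.

Let $\mathcal D$ be an associative division algebra of finite dimension $d$
over $\K$. Let $\sigma$ be an involution of $\mathcal D$, that is, a
$\K$-linear anti-automorphism with $\sigma^2=\mathrm{id}$. Schemes for
$M\sigma(M)\T$ are defined as before, with $d$ coordinate matrices.

We need two known bounds, due to Fiduccia and Zalcstein~\cite{FZ} and to
Bl\"aser~\cite{Bl}, and we recall their short proofs. The second rests on a
theorem of Strassen~\cite{St83}: if the $d\times d$ matrices $I,X,Y$ lie in the
span of $k$ matrices of rank one, then $k\geq d+\frac12\Rank(XY-YX)$.

\begin{lemma}[\cite{FZ,Bl}]\label{lem:rank}
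Suppose that $xy=\sum_{t=1}^rf_t(x)h_t(y)w_t$ for all $x,y\in\mathcal D$, with
linear forms $f_t,h_t$ and $w_t\in\mathcal D$. Then $r\geq2d-1$. If
$\mathcal D$ is not commutative, then $r\geq\frac52d-3$.
\end{lemma}
\begin{proof}
The $f_t$ have no common nonzero root, so we may assume that $f_1,\dots,f_d$ is
a basis of the dual space. Let $x_1,\dots,x_d$ be the dual basis. Left
multiplication by $x_1$ is invertible and involves at most $r-d+1$ terms. Hence
$r-d+1\geq d$.

The elements $y_t=x_1^{-1}x_t$ span $\mathcal D$, and $y_1=1$. If $\mathcal D$
is not commutative, we may assume $y_2y_3\neq y_3y_2$. The left multiplications
by $x_1,x_2,x_3$, and hence those by $1,y_2,y_3$, lie in the span of at most
$r-d+3$ maps of rank one. Left multiplication by $y_2y_3-y_3y_2$ is invertible,
so Strassen's theorem gives $r-d+3\geq\frac32d$.
\end{proof}

\begin{theorem}\label{thm:div}
Consider $(g,s)$-schemes for $M\sigma(M)\T$ with scalar coefficients.
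\begin{enumerate}
\item Every scheme has $g+s\geq d$.
\item If $\mathcal D$ is not commutative, then $g+s\geq(5d-6)/4$. Such an
algebra has an involution admitting a scheme with $g+s=d$ if and only if it is
a quaternion algebra over~$\K$.
\item If $\mathcal D=\K[\theta]$ is a field with $\sigma(\theta)=-\theta$, and
$|\K|\geq2d-1$, then there is a $(d-1,1)$-scheme.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply the scheme to the column $M=(x,\sigma(y))\T$. The entry $(1,2)$ of the
result is $xy$. Each general product and its transpose contribute two bilinear
terms to this entry, and each square contributes one. So Lemma~\ref{lem:rank}
applies with $r=2g+s\leq2(g+s)$. This proves both lower bounds.

If $\mathcal D$ is not commutative and $g+s=d$, we get $d\leq6$. The dimension
of $\mathcal D$ over its centre is a square greater than $1$, and it divides
$d$. Hence $d=4$ and the centre is $\K$, which means that $\mathcal D$ is a
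quaternion algebra. The converse is Theorem~\ref{thm:4M}.

The last claim follows by evaluation and interpolation. Write $M=M(\theta)$,
where $M(z)$ is a matrix polynomial of degree less than $d$. Then
$R(z)=M(z)M(-z)\T$ has degree at most $2d-2$, the desired result is
$R(\theta)$, and $R(-z)=R(z)\T$. Choose distinct points
$0,\pm z_1,\dots,\pm z_{d-1}$ in $\K$. The square $R(0)$ and the $d-1$ products
$R(z_t)$, with their transposes, determine $R$ linearly.
\end{proof}

\section{Comparison of the costs}\label{sec:cost}

Let $m=n$. Suppose that a general product over $\K$ costs $\MM(n)$ operations,
equivalent to a constant times $n^\omega$ with $2<\omega\leq3$. Suppose also
that a square costs $(\gamma+o(1))\MM(n)$ with $\gamma\leq1$. A $(g,s)$-scheme
with scalar coefficients then costs $(g+s\gamma+o(1))\MM(n)$.
Theorems~\ref{thm:H} and~\ref{thm:T} give the least value of $g+s\gamma$, shown
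in Table~\ref{tab:cost}.

\begin{table}[htbp]\centering
\begin{tabular}{llccc}
\toprule
Problem & $\HK$ & \cite{DPS} & Optimum & For $\gamma=1/2$\\
\midrule
$MM^H$ & not split & $5+\gamma$ & $4$ & $5.5\to4$\\
       & split & $5+\gamma$ & $3+\gamma$ & $5.5\to3.5$\\
\midrule
$MM\T$ & not split & $7$ & $\min(4+2\gamma,\,3+4\gamma)$ & $7\to5$\\
       & split & $7$ & $\min(5,\,3+4\gamma)$ & $7\to5$\\
\bottomrule
\end{tabular}
\caption{Leading constants of schemes with scalar coefficients, in units of
$\MM(n)$.}\label{tab:cost}
\end{table}

Recursions that split the rows of the quaternion matrix are not schemes in our
sense, and our lower bounds do not bound their cost. They compare as follows.
\begin{itemize}
\item For $MM\T$, the recursions of~\cite{DPS} have constants
$40/(2^\omega-2)$ and, in odd characteristic, $32/(2^\omega-3)$. Both exceed
$6$, so Algorithm~\ref{alg:42} improves on them for every $\omega\leq3$.
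\item For $MM^H$ in odd characteristic, \cite{DPS} obtains $16/(2^\omega-3)$,
as well as $\gamma\leq2/(2^\omega-3)$. With these squares,
Algorithm~\ref{alg:31} is cheaper for $\omega<\log_2(23/3)\approx2.94$. At
$\omega=\log_27$, the constant drops from $4$ to $7/2$.
\item For $MM^H$ over $\RR$, the rational recursion of~\cite{YJ} can be run on
quaternion blocks, with $8$ real products for each general one. This gives the
constant $144/(4^\omega-14)$. Algorithm~\ref{alg:4M} is cheaper for
$\omega<\log_450\approx2.82$, a range that includes $\log_27$.
\end{itemize}
Above these two thresholds, the recursions are the cheaper ones.

\section{Perspective}

Theorems~\ref{thm:H} and~\ref{thm:T} answer both open questions of~\cite{DPS}
over every field of characteristic not~$2$. For the transpose with matrix
coefficients, two cases remain open over fields that are not formally real:
the pair $(4,1)$, and the pair $(5,0)$ when $\HK$ is not split.

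Over $\RR$, we do not know whether the bound of six products for $MM\T$
survives arbitrary linear maps on the entries, as the bound of four does for
$MM^H$. We have not tried to minimize the number of additions, and we have not
studied the numerical accuracy or the running time of an implementation.

\end{document}
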